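# How much of a sample does its angular halfspace depth retain?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The halfspace depth of a Euclidean dataset determines every data point. We ask how much is retained by the angular halfspace depth ($ahD$) of $n$ independent random directions in $\mathbb S^{d-1}$, with $d\ge3$ fixed. (i) Exact algorithms for $ahD$ examine of order $n^{d-1}$ hemispheres. For antipodally symmetric densities bounded away from zero and infinity, we prove that on average $\sqrt n$ hemispheres, up to logarithmic factors, suffice to describe all central regions together. For the von Mises–Fisher distribution with bounded concentration $\kappa\ge0$, the expected number needed is $\sqrt n(1+\kappa\sqrt n)^{(2d-1)/3}$, again up to logarithmic factors. (ii) For concentration $\kappa=n^{-\beta}$, $\beta\geq0$, there is a phase transition at $\beta=(d-2)/(2d-1)$. For smaller $\beta$, all but $o(n)$ observations can, on average, be read off from the depth function up to sign. For larger $\beta$, no procedure recovers more than $o(n)$ of them.

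**Keywords** Angular halfspace depth · Central regions · Directional data analysis · Phase transition

**Mathematics Subject Classification** 62H11 · 60D05 · 62G20

## 1 Angular halfspace depth: What remains of the data

A depth function replaces a dataset by a nested family of central regions, from which ranks, medians and quantiles are derived. For directions $X_1,\dots,X_n$ in the unit sphere of $\mathbb R^d$, the classical construction is the *angular halfspace depth* of Small (1987), studied further by Liu and Singh (1992) and Nagy and Laketa (2025). Writing $H_p$ for the closed hemisphere $\{x: p'x\ge0\}$, it is
$$
ahD(z)=\min_{p\in H_z}f(p),\qquad\text{where } f(p)=\#\{i: X_i\in H_p\}. \tag{1}
$$

In Euclidean space, passing from the data to their halfspace depth loses nothing: the depth determines the dataset (Struyf and Rousseeuw 1999; see also Laketa and Nagy 2021). Dyckerhoff and Nagy (2025, Theorem 3) showed that the gnomonic projection turns $ahD$, up to an additive constant, into the halfspace depth of a *signed* dataset. From this they derived exact algorithms of complexity $\mathcal O(n^{d-1}\log n)$.

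Signs allow cancellation. An antipodal pair of observations, for instance, only adds a constant to $ahD$. A sample from a density contains no such pairs. But if it is uniform, as in most simulations of Dyckerhoff and Nagy, its signs are fair coin tosses. How much of a random sample survives the cancellation? We give two answers.

(i) In Section 3 we count the hemispheres needed to write down the whole depth function. For uniform data their expected number is $n^{1/2+o(1)}$ in every fixed dimension $d\ge3$. We also find its growth along the von Mises–Fisher family, for bounded concentration.

(ii) In Section 4 we show that the depth of such a sample passes from revealing almost no observations to revealing almost all of them, up to sign. On $\mathbb S^2$ this happens at concentration $n^{-1/5+o(1)}$.

Deterministic bounds on the complexity of Euclidean depth regions are given by Miller et al. (2003) and Liu et al. (2019). We know of no earlier answer to either question for samples that are not confined to a hemisphere. The closest probabilistic result is due to Molchan (2017). He found the persistence exponent $k-H$ of fractional Brownian motion with index $H$ and $k$-dimensional time, on a ball with the origin on its boundary. For symmetric data, our estimate (8) has this exponent with $k=d-1$ and $H=1/2$. It concerns an empirical process, however, and the domain may be chosen after seeing the data.

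### Notations

We fix $d\ge3$ and write $\mathbb S=\mathbb S^{d-1}$. Densities refer to the uniform probability measure $\sigma$ on $\mathbb S$. The great sphere orthogonal to $x$ is $x^\perp$. Distances are Euclidean, $B(p,\rho)$ is a closed ball in $\mathbb S$, and $sU$ is the ball $U$ with its radius multiplied by $s$. We put $\ell=\log n$ and always take $n$ large. Positive constants $c,C$ may change from line to line but do not depend on $n$ or $\kappa$. The symbol $\asymp$ means equality up to such constants.

## 2 From regions to vertices: The dual arrangement

Suppose that any $d$ data points are linearly independent, as holds almost surely for a sample from a density. The great spheres $X_i^\perp$ cut $\mathbb S$ into spherical polytopes. Their *vertices* are the $2\binom n{d-1}$ unit vectors orthogonal to $d-1$ data points.

For an integer $j$, let $D_j=\{z: ahD(z)\ge j\}$ be the central region at level $j$, and let $S_j=\{p:f(p)<j\}$. The set $S_j$ is open, and its closure $\bar S_j$ is a union of closed cells of the arrangement. From (1) and general position,
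$$
D_j=\{z: p'z\le0\text{ for all }p\in\bar S_j\},\qquad f<j+d\ \text{ on }\bar S_j. \tag{2}
$$
In the first formula it suffices to let $p$ run through vertices.

Call $D_j$ *nontrivial* if it is neither empty nor $\mathbb S$. The *size* $N_n$ of the depth function is the sum, over all nontrivial levels $j$, of the least number of closed hemispheres whose intersection is $D_j$.

For a full-dimensional region, that number is the number of its facets. By polarity, the outer unit normals of these facets are the extreme points of the spherical convex hull of $\bar S_j$. We call them *facet normals at level $j$*. Thus $v$ is such a normal if and only if
$$
\bar S_j\cap H_z=\{v\}\quad\text{for some }z\in\mathbb S, \tag{3}
$$
and then $z\in D_j$ and $z'v=0$.

More generally, a vertex $v\in\bar S_j$ is *active at level $j$* if it is orthogonal to some point of $D_j$. A direction $p$ is *$t$-critical* if $ahD(z)\ge f(p)-t$ for some $z\in p^\perp$. By (2), a vertex active at level $j$ satisfies $j\le f(v)<j+d$ and is $d$-critical. Deleting $m$ data points turns a $t$-critical direction into a $(t+m)$-critical one.

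**Lemma 1** *Let $D_j$ be nontrivial, and let $A_j$ be the intersection of the hemispheres $H_{-v}$ over the vertices $v$ active at level $j$. Either $A_j=D_j$, or $D_j=\{z\}$ and $A_j=\{z,-z\}$. Consequently, $N_n$ is at most $2d$ times the number of $d$-critical vertices.*

*Proof* Suppose that $y\in A_j\setminus D_j$, $z\in D_j$ and $z\ne-y$. At the point where the arc from $z$ to $y$ leaves $D_j$, some vertex constraint violated by $y$ holds with equality. That vertex is active, contradicting $y\in A_j$. This proves the first claim. Each nontrivial level therefore has an active vertex and needs at most one hemisphere besides the active ones. Finally, a vertex is active at no more than $d$ levels. □

## 3 The size of the depth function

Fix $a,\kappa_0>0$. Let $X_1,\dots,X_n$ be independent with a density $g$, possibly depending on $n$, such that for some $\kappa\in[0,\kappa_0]$
$$
a\le g(x)\le1/a,\qquad |g(x)-g(-x)|\le\kappa/a\qquad\text{for all }x\in\mathbb S. \tag{A}
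$$
No smoothness is required. The von Mises–Fisher density $g(x)\propto\exp(\kappa\theta'x)$, with $\theta\in\mathbb S$ and $\kappa\le\kappa_0$, satisfies (A) with $a=a(\kappa_0)$. Put
$$
\lambda=1+\kappa\sqrt n,\qquad r=\lambda^{-2/3},\qquad M=\sqrt n\,\lambda\,r^{2-d}=\sqrt n\,\lambda^{(2d-1)/3}. \tag{4}
$$

**Theorem 2** *For all large $n$, with constants depending only on $d$, $a$ and $\kappa_0$:*

*(i) Under (A), $\ \mathsf E N_n\le CM(\log n)^{8d}$.*

*(ii) For the von Mises–Fisher distribution with $0\le\kappa\le\kappa_0$, $\ \mathsf E N_n\ge cM(\log n)^{-2d}$.*

The proof is in Appendix A. Its main idea is to flip signs. Given a critical direction $p$, we replace a few random observations in $H_p$ by their antipodes. This can only increase each difference $f(q)-f(p)$, and it creates a margin proportional to $\sqrt{\|q-p\|}$. The flips are rare enough to change probabilities by only a constant factor, up to a negligible error. Directions that are critical with such a margin are then counted by a packing argument.

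### Comparison with Dyckerhoff and Nagy (2025)

For the uniform samples on which the exact algorithms were timed, only $n^{1/2+o(1)}$ of the $2\binom n{d-1}$ vertices are active on average. Once the corresponding hemispheres are stored, the exact depth of any further point costs $\mathcal O(N_n)$ operations. Algorithm `C2(M)` spends $\mathcal O(n^{d-2}\log n)$ on each further point. Theorem 2 bounds the length of this description; it does not supply a faster way of finding it.

Such a short description is impossible for Euclidean halfspace depth, where the centerpoint theorem already forces linearly many nontrivial levels.

## 4 Recovering the sample: A phase transition

Suppose that we are given the function $ahD$, but not the sample. A *recovery rule* is a measurable map assigning to this function a finite or countable list of points of $\mathbb S$. It *recovers* $X_i$ if the list contains $X_i$ or $-X_i$.

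One such rule is the *incidence rule*. It lists those $y\in\mathbb S$ for which the facet normals orthogonal to $y$, taken over all levels, cannot be covered by $d!\,d^d$ linear subspaces of dimension $d-2$.

**Theorem 3** *Let $\beta^*=(d-2)/(2d-1)$.*

*(i) Under (A), every recovery rule recovers in expectation at most $CM(\log n)^{8d}$ observations. This is $o(n)$ if $\kappa\le n^{-\beta}$ for a fixed $\beta>\beta^*$.*

*(ii) Almost surely, the incidence rule lists only points of the form $\pm X_i$. For the von Mises–Fisher distribution with $n^{-\beta}\le\kappa\le\kappa_0$ and fixed $\beta<\beta^*$, it recovers in expectation $n-o(n)$ observations.*

The exponent $\beta^*$ is the one at which $M\asymp n$. Part (i) holds because an observation that is orthogonal to no active vertex can be moved without changing the depth. For part (ii) it is not enough that the facets outnumber the observations, since they might all be spanned by a few of them. Excluding this takes up most of Appendix B.

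### Summary

Up to the precision of the exponents, the depth of a von Mises–Fisher sample reveals almost all axes $\pm X_i$ as soon as it has more facets than there are observations. We do not determine the logarithmic factors in Theorem 2, the behavior at $\beta=\beta^*$, or the threshold for recovering every observation with its sign.

## Appendix A Proof of Theorem 2

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1) in the following form. Take $n$ independent points from a distribution $P$ and a class of sets of bounded VC dimension. With probability at least $1-n^{-2d}$, every set $A$ in the class contains $nP(A)+\mathcal O(\sqrt{nP(A)\ell}+\ell)$ of the points.

Let $F=\mathsf Ef$. Applying the inequality to hemispheres, their differences, and slabs gives an event $\Omega$ of probability at least $1-n^{-2d}$. On $\Omega$, no ball of radius $2/n$ meets more than $C\ell$ of the $X_i^\perp$, and for all $p,q$,
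$$
|f(p)-F(p)|\le C\sqrt{n\ell},\qquad |(f-F)(p)-(f-F)(q)|\le C\big(\sqrt{n\ell\|p-q\|}+\ell\big). \tag{5}
$$
The lunes $H_p\setminus H_q$ and $H_q\setminus H_p$ are antipodal up to null sets. Hence (A) gives $|F(p)-F(q)|\le C\kappa n\|p-q\|$, and on $\Omega$
$$
|f(p)-f(q)|\le C\big(\kappa n\|p-q\|+\sqrt{n\ell\|p-q\|}+\ell\big). \tag{6}
$$

### A.1 The upper bound

For a small constant $c_0$, call $p$ *sharp* if there is $z\in p^\perp$ such that
$$
f(q)\ge f(p)+c_0\ell^{-1}\sqrt{n\|q-p\|}\quad\text{for all }q\in H_z\text{ with }\|q-p\|\ge\ell^5/n. \tag{7}
$$
The next lemma adapts a device from the theory of persistence probabilities, where barriers are moved by a change of measure (Aurzada and Dereich 2013).

**Lemma 4** *For every $p\in\mathbb S$, $\ \mathsf P(p\text{ is }\ell^{5/4}\text{-critical})\le C\,\mathsf P(p\text{ is sharp})+Cn^{-2d}$.*

*Proof* Independently replace each $X_i$ with $p'X_i>0$ by $-X_i$, with probability $\ell^{-1}(1+np'X_i)^{-1/2}$. No flip decreases $f(q)-f(p)$, and a flip of a point of $H_p\setminus H_q$ increases it.

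Let $\rho=\|p-q\|\ge\ell^5/n$. The lune $H_p\setminus H_q$ has probability at least $c\rho$, and $p'x\le\rho$ on it. The expected number of flips in the lune is therefore at least $c\ell^{-1}\sqrt{n\rho}\ge c\ell^{3/2}$. Apply the deviation inequality to the points marked by their flips. With probability at least $1-n^{-2d}$, all these lunes receive at least half their expected number. In that case, if $p$ was $\ell^{5/4}$-critical before the flips, it is sharp afterwards.

The flipped points are independent with density $g(1+\varphi)$, where $\int\varphi g\,d\sigma=0$ and $|\varphi(x)|\le C\ell^{-1}(1+n|p'x|)^{-1/2}$. It follows that
$$
\int\varphi^2g\,d\sigma\le\frac C{n\ell},\qquad (1+\varphi)^\ell\le1+\ell\varphi+C\ell^2\varphi^2 .
$$
The likelihood ratio $\Lambda=\prod_i(1+\varphi(X_i))$ thus satisfies $\mathsf E\Lambda^\ell\le(1+C\ell/n)^n\le\exp(C\ell)$.

Put $u=\mathsf P(p\text{ is sharp})$. By Hölder's inequality, $p$ is sharp for the flipped sample with probability at most $Cu^{1-1/\ell}$. Finally, $u^{1-1/\ell}\le\exp(2d)\max\{u,n^{-2d}\}$. □

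In the following packing argument, the idea of treating a point together with its normal comes from Dudley (1974).

**Lemma 5** *On $\Omega$, the set of sharp directions has $\sigma$-measure at most $CM\ell^{8d}n^{1-d}$.*

*Proof* Let $p_1,p_2$ be sharp, with vectors $z_1,z_2$ as in (7). Suppose that $f(p_1)=f(p_2)$ and $\rho=\|p_1-p_2\|\ge2\ell^5/n$. By (7), $p_1'z_2<0$ and $h=-p_2'z_1>0$.

We claim that $h\ge c\rho r\ell^{-3}$ if $\rho\le r$. We may assume $h\le\rho/4$. The point $q\in z_1^\perp$ nearest to $p_2$ satisfies $\|q-p_2\|\le2h$ and $\|q-p_1\|\ge\rho/2$. By (6) and (7),
$$
c_0\ell^{-1}\sqrt{n\rho/2}\le f(q)-f(p_2)\le C\big(\kappa nh+\sqrt{n\ell h}+\ell\big).
$$
The left-hand side is at least $c_0\ell^{3/2}$, so the last term can be absorbed. Hence either $h\ge c\rho\ell^{-3}$, or $h\ge c\sqrt\rho/(\ell\lambda)\ge c\rho r/\ell$. This proves the claim.

Since $\rho\|z_1-z_2\|\ge(p_1-p_2)'(z_1-z_2)\ge h$, in all cases
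$$
\max\{\|p_1-p_2\|,\|z_1-z_2\|\}\ge\gamma:=cr\ell^{-3}.
$$
For $s_1,s_2,u_1,u_2\in[1,2]$ we have $(s_1p_1-s_2p_2)'(u_1z_1-u_2z_2)\ge0$, and therefore
$$
\|(s_1p_1+u_1z_1)-(s_2p_2+u_2z_2)\|^2\ge\|p_1-p_2\|^2+\|z_1-z_2\|^2\ge\gamma^2 .
$$

Take a maximal $2\ell^5/n$-separated family $p_1,\dots,p_m$ of sharp directions with a given value of $f$. As $(s,u)$ runs through a grid of mesh $\gamma$ in $[1,2]^2$, the vectors $sp_i+uz_i$ form a $\gamma$-separated set of at least $m\gamma^{-2}$ points in a ball of radius 3 in $\mathbb R^d$. Thus $m\le C\gamma^{2-d}$.

By (6), $f$ takes at most $C\lambda\sqrt{n\ell}$ values. The sharp directions therefore have measure at most $C\lambda\sqrt{n\ell}\,\gamma^{2-d}(\ell^5/n)^{d-1}$, and (4) finishes the proof. □

Lemmas 4 and 5 give
$$
\mathsf E\,\sigma\{p: p\text{ is }\ell^{5/4}\text{-critical}\}\le CM\ell^{8d}n^{1-d}. \tag{8}
$$

**Lemma 6** *The expected number of $d$-critical vertices is at most $CM\ell^{8d}$. The expected number of those lying within distance $s$ of some $X_i^\perp$ that does not contain them is at most $CnsM\ell^{8d}$.*

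*Proof* Choose by a fair coin one of the two vertices $v$ orthogonal to $X_1,\dots,X_{d-1}$. For uniform data $v$ is uniform, so under (A) its density is at most $a^{1-d}$. If $v$ is $d$-critical, then it is $2d$-critical for $X_{d+1},\dots,X_n$. These points are independent of $(v,X_d)$, so by (8) the latter event has probability at most $CM\ell^{8d}n^{1-d}$. Given $v$, the sphere $X_d^\perp$ passes within distance $s$ of $v$ with probability at most $Cs$. Summing over the choices of indices gives both bounds. □

Part (i) of Theorem 2 follows from Lemmas 1 and 6.

### A.2 The lower bound

Let $g$ be the von Mises–Fisher density, and put $e=-\theta$. Move $p$ away from $e$ along a meridian, with unit velocity $u$, and let $\alpha$ be the angle between $p$ and $e$. The derivative of $F$ is a constant multiple of $n\int_{p^\perp}(u'x)g(x)\,dx$. On $p^\perp$ we have $\theta'x=(u'x)\sin\alpha$. Pairing $x$ with $-x$ shows that the derivative is $\asymp\kappa n\sin\alpha$. Hence
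$$
F(p)-F(q)\asymp\kappa n\,(e'q-e'p)\qquad\text{if }e'q\ge e'p. \tag{9}
$$

Put $R=\ell r$ and $Z_\tau=\{p:\tau\le e'p\le1-\tau\}$ for a small fixed $\tau>0$, on which constants may now depend. The scale $r$ arises from the balance between curvature and noise familiar from cube-root asymptotics (Kim and Pollard 1990).

**Lemma 7** *Let $\lambda\ge\ell^2$. Consider a dataset in general position whose counting function satisfies (5), and a direction $p$ with $e'p\ge\tau$.*

*(i) If $f(q)\le f(p)+\ell$, then $e'q\ge\tau/2$.*

*(ii) If $p,q\in H_z$ and $f(p),f(q)\le ahD(z)+\ell$, then $\|p-q\|<R$.*

*(iii) If $p\in Z_{2\tau}$, there is a facet normal at level $\lceil F(p)\rceil$ within distance $2R$ of $p$.*

*Proof* Note that $\kappa n\asymp\lambda\sqrt n\ge c\lambda^2$ and $R\to0$. In (i), formulas (5) and (9) give $e'q\ge e'p-C\sqrt\ell/\lambda\ge\tau/2$.

In (ii), both $e'p$ and $e'q$ are at least $\tau/2$ by (i). Relabel the points so that $e'p\le e'q$, and let $\rho=\|p-q\|$. The midpoint $w=(p+q)/\|p+q\|$ satisfies $e'w\ge e'p+c\rho^2$. It lies in $H_z$, so $f(w)\ge f(p)-\ell$. By (5) and (9),
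$$
c\kappa n\rho^2\le C(\sqrt{n\ell\rho}+\ell),
$$
which gives $\rho\le C\sqrt\ell\,r<R$.

For (iii), let $j=\lceil F(p)\rceil$. Let $p_+$ and $p_-$ be the points at distance $R$ from $p$ on its meridian, with $p_+$ nearer to $e$. Since $\kappa nR/\sqrt{n\ell}\to\infty$, formulas (5) and (9) show that $p_+\in S_j$ and that $\bar S_j$ lies in the convex cap $\{q:e'q>e'p_-\}$. The arc from $p_+$ to $p_-$ therefore meets a proper face of the convex hull of $\bar S_j$. This face lies in $z^\perp$ for some $z\in D_j$. Its extreme points are facet normals, and by (2) and (ii) they are within distance $R$ of one another. Each is thus within $2R$ of $p$. □

We can now prove part (ii) of Theorem 2. First let $\lambda\ge\ell^2$. On $Z_{2\tau}$ the function $F$ takes at least $c\kappa n$ integer values $j$, and each set $\{F=j\}$ is a $(d-2)$-sphere of radius at least $c$. On $\Omega$, Lemma 7(iii) gives at least $cR^{2-d}$ facets at each such level. Hence $N_n\ge cM\ell^{2-d}$ on $\Omega$.

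If $\lambda<\ell^2$, then $M\le\sqrt n\,\ell^{2d}$, and it suffices to show $\mathsf P(N_n\ge\sqrt n)\ge c$. The standard bound for VC classes gives $\mathsf E\sup|f-F|\le C\sqrt n$ (Boucheron et al. 2005, Section 3). With probability at least $1/2$, therefore,
$$
N_n\ge ahD(\theta)-ahD(e)\ge c\kappa n-C\sqrt n .
$$
This settles the case $\kappa\ge\kappa_1=C_1/\sqrt n$, for a large constant $C_1$. For $\kappa<\kappa_1$, the corresponding densities satisfy $\int g_{\kappa_1}^2/g_\kappa\,d\sigma\le1+C/n$. The Cauchy–Schwarz inequality then gives
$$
1/4\le\mathsf P_{\kappa_1}(N_n\ge\sqrt n)^2\le C\,\mathsf P_\kappa(N_n\ge\sqrt n).\qquad\square
$$

## Appendix B Proof of Theorem 3

### B.1 Hidden observations

Call $X_i$ *hidden* if it is orthogonal to no active vertex. By Lemma 6, the expected number of observations that are not hidden is at most $CM\ell^{8d}$.

A sufficiently small move of a hidden observation leaves $ahD$ unchanged. Indeed, it preserves the combinatorial type of the arrangement and the values of $f$ on its cells. Vertices move continuously, and the active ones stay fixed. Trivial regions remain trivial by (2) and compactness. For nontrivial $D_j$, each vertex $v\in\bar S_j$ not active at level $j$ satisfies $v'z<0$ on the compact set $D_j$, and continues to do so. The new region thus lies between $D_j$ and $A_j$. It contains no antipodal pair, because the new set $S_j$ is open and nonempty. By Lemma 1 it equals $D_j$.

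Now fix all observations except $X_i$. The positions at which $X_i$ is hidden are covered by countably many open sets, on each of which the output of a given rule is constant. The rule therefore recovers $X_i$ at only countably many of these positions. They have probability zero, which proves part (i).

### B.2 The incidence rule

Almost surely the following holds. If $I_0,\dots,I_d$ are disjoint index sets with $|I_0\cup I_m|\le d-1$ for all $m$, then
$$
\bigcap_{m=1}^d\operatorname{span}(X_i: i\in I_0\cup I_m)=\operatorname{span}(X_i:i\in I_0).
$$
To see this, expose the sets in turn. A given vector outside the right-hand side almost surely avoids the next span. The dimension of the intersection therefore drops at each step until equality holds.

Let $y\ne\pm X_i$ for all $i$. Consider the inclusion-minimal sets $I$ with $|I|\le d-1$ and $y\in\operatorname{span}(X_i:i\in I)$. Each has at least two elements. By the preceding paragraph and minimality, no $d$ of them of equal size have all their pairwise intersections equal. The sunflower lemma (Erdős and Rado 1960) says that a family of $s$-element sets with this property has at most $s!(d-1)^s$ members. There are thus at most $d!\,d^d$ minimal sets.

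Every vertex orthogonal to $y$ lies in the orthogonal complement of one of the corresponding spans, and these complements have dimension at most $d-2$. Hence the incidence rule does not list $y$.

For the rest of the appendix, assume the von Mises–Fisher model of part (ii). It is convenient to work with $n+1$ observations $X_0,\dots,X_n$; the shift is harmless, as $\beta$ may be increased slightly.

**Proposition 8** *Let $U$ be a fixed ball of radius at most $1/10$ with $2U\subset Z_{2\tau}$. The probability that $X_0^\perp$ meets $\frac12U$, while $X_0^\perp\cap2U$ contains no facet normal of $X_0,\dots,X_n$, tends to zero.*

This implies part (ii). Outside an event of arbitrarily small probability, $X_0$ is bounded away from $\pm e$. Then $X_0^\perp\cap Z_{3\tau}$ has $(d-2)$-dimensional volume at least some $c>0$, provided $\tau$ is small. Cover $Z_{3\tau}$ by finitely many balls $\frac12U$, where each $U$ has a small radius $s$. By Proposition 8, with probability tending to one, every point of $X_0^\perp\cap Z_{3\tau}$ is within $3s$ of a facet normal in $X_0^\perp$.

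If these normals were covered by $d!\,d^d$ subspaces of dimension $d-2$, their $3s$-neighborhood in $X_0^\perp$ would have volume at most $Cs$. For small $s$ this is impossible. Thus $X_0$ is recovered with probability tending to one, and exchangeability gives the assertion.

### B.3 Proof of Proposition 8

We first show that $X_0^\perp$ passes very near many facet normals of $X_1,\dots,X_n$. At most of these places, a bounded number of extra observations can create a facet normal on $X_0^\perp$. Double counting then shows that having no such normal is unlikely. This last step is a continuous version of the switching method of combinatorics (see McKay and Wormald 1990).

Write $\lesssim$ and $\gtrsim$ for inequalities up to a factor $C\ell^C$, and put
$$
\mu=M/n,\qquad\varepsilon=R^{1/3}+1/\mu,\qquad\delta=n^{-1}\ell^{-9d}.
$$
Since $\beta<\beta^*$, we have $\lambda\ge\ell^2$ and $\varepsilon\le n^{-c}$. Unless stated otherwise, all objects refer to $X_1,\dots,X_n$, and we work on $\Omega$. The finitely many choices below are made measurably. We repeatedly use that, for $u,w\in2U$ and $s_1\le s_2$,
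$$
\sigma\{x:|u'x|\le s_1,\ |w'x|\le s_2\}\le Cs_1\min\{1,s_2/\|u-w\|\}. \tag{10}
$$

**Step 1. A measure near the facet normals.** For each facet normal $v$, choose $j_v$ and $z_v$ as in (3). Choose also a *site* $\hat v$ such that $B(\hat v,3\delta)$ lies in $B(v,C_0\delta)$ and in the interior of $H_{z_v}$, and misses the $d-1$ spheres $X_i^\perp$ through $v$. A volume comparison shows that this is possible, with distinct sites, for a large constant $C_0$.

Call $v$ *isolated* if no other $X_i^\perp$ meets $B(v,3C_0\delta)$. The balls $B(v,C_0\delta)$ around isolated normals are disjoint.

Partition the $(d-2)$-sphere of meridians from $e$ into the Voronoi cells of a maximal $R$-separated set. Divide $U$ into pieces according to this cell and the value of $\lceil F\rceil$. By (9), each piece has diameter at most $CR$ and measure at most $CR^{d-2}/(\kappa n)\le C\ell^{d-2}/M$.

Using Lemma 7(iii), map each piece to the site of a nearby facet normal at its level. This defines a map $\pi$ with $\|\pi(p)-p\|\le CR$. Let $\nu$ be the image of $\sigma|_U$ under $\pi$. We claim that
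$$
\nu(\{\hat v\})\le C\ell^{d-2}/M,\qquad \nu(B(w,\rho))\lesssim\rho^2+\rho/\mu\quad\text{for all }w\text{ and }\rho\ge\delta. \tag{11}
$$
A site receives pieces from boundedly many cells and at most $d$ levels, which gives the first bound. A ball of radius $\rho\le R$ receives pieces from boundedly many cells and, by (6), from at most $C(n\rho+\ell)$ levels. For $\rho\ge R$ its mass is at most $\sigma(B(w,C\rho))\le C\rho^2$. This proves (11).

Summation over dyadic annuli now gives
$$
\int_{B(w,2R^{1/3})}\frac{d\nu(u)}{\delta+\|u-w\|}\lesssim\varepsilon\qquad\text{for all }w. \tag{12}
$$
The same bound holds for $\sigma|_U$.

**Step 2. Many sites lie near $X_0^\perp$.** We use a second-moment argument in the manner of Kaufman (1968). Let $L_x=\{u:|u'x|\le\delta\}$ and $\Gamma(u,w)=\delta^{-2}\sigma(L_u\cap L_w)$. Then
$$
\int\Big(\frac{\nu(L_x)-\sigma(U\cap L_x)}\delta\Big)^2d\sigma(x)=\iint_{U\times U}\big[\Gamma(\pi p,\pi q)-\Gamma(\pi p,q)-\Gamma(p,\pi q)+\Gamma(p,q)\big]\,d\sigma(p)\,d\sigma(q).
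$$
By (10) and (12), the pairs with $\|p-q\|\le R^{1/3}$ contribute $\lesssim\varepsilon$.

The projection of $\sigma$ onto a plane has density proportional to $(1-\|y\|^2)^{(d-4)/2}$. For $\|u-w\|\ge R$, this gives
$$
\Gamma(u,w)=\frac{c_d}{\sin\angle(u,w)}+\mathcal O\big(\delta^2\|u-w\|^{-3}\big).
$$
On the remaining pairs the integrand is therefore $\mathcal O(R/R^{2/3})$. The whole integral thus tends to zero.

If $x^\perp$ meets $\frac12U$, then $\sigma(U\cap L_x)\ge3c_1\delta$ for a constant $c_1>0$. With probability tending to one, therefore, either $X_0^\perp$ misses $\frac12U$ or $\nu(L_{X_0})\ge2c_1\delta$.

**Step 3. Discarding unsuitable sites.** Let $W$ be a maximal $1/n$-separated set of $2d^2$-critical directions in $2U$. By (6), a rotation moving no point by more than $1/n$ changes $f$ by at most $C\ell$. All points within $1/n$ of $W$ are therefore $C\ell$-critical, and (8) gives $\mathsf E(1_\Omega\#W)\lesssim M$. Put
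$$
W_0=\{w\in W:|w'X_0|\le1/n\},\qquad\Psi(u)=\sum_{w\in W_0}\min\{1,R/\|u-w\|\}.
$$
Integrate first over $X_0$, using (10). Then split at distance $R^{1/3}$ and apply (12). This gives
$$
\mathsf E\Big(1_\Omega\int_{L_{X_0}}\Psi\,d\nu\Big)\le\frac{C\delta}n\,\mathsf E\Big(1_\Omega\sum_{w\in W}\int\frac{\min\{1,R/\|u-w\|\}}{\delta+\|u-w\|}\,d\nu(u)\Big)\lesssim\delta\mu\varepsilon. \tag{13}
$$

Fix $\eta>0$. Call a site $\hat v\in L_{X_0}$ of positive mass *usable* if

(a) $v$ is isolated,

(b) $X_0$ is at distance more than $\eta$ from both $z_v$ and $-z_v$, and

(c) $\Psi(\hat v)\le\mu\sqrt\varepsilon$.

The expected mass of the sites in $L_{X_0}$ violating (a) is at most $C\delta\ell^{-2}$, by Lemma 6 and (11). For (b) it is at most $C\delta\eta$, and for (c) it is $o(\delta)$ by (13).

Let $G$ be the event that $\Omega$ holds and the usable sites have mass at least $c_1\delta$. Step 2 and Markov's inequality give
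$$
\mathsf P\big(X_0^\perp\text{ meets }\tfrac12U\text{ and }G\text{ fails}\big)\le C\eta+o(1). \tag{14}
$$
On $G$ there are $\gtrsim\mu$ usable sites, by (11). From here on, constants may depend on $\eta$.

**Step 4. Creating a facet normal.** Add $k=d^2$ further independent observations $Y_1,\dots,Y_k$, and mark objects of the enlarged sample $X_0,\dots,X_n,Y_1,\dots,Y_k$ by a star. Its counting function satisfies (5) with a larger constant, so Lemma 7 applies to it.

Fix a usable site $\hat v$. We work in the gnomonic chart $q\mapsto q/e'q$, which has bounded distortion on $2U$. In this chart, $\zeta=z_v'q/e'q$ and $\xi=X_0'q/e'q$ are affine functions. By (b), there is a direction in which both increase at rate at least $c$.

Take a thin simplex along this direction, inside $B(\hat v,3\delta)$ and with inradius at least $c\delta$. Place its apex in $\{\xi>0\}$ and its other vertices in $\{\xi<0\}$, so that the apex is its only $\zeta$-highest point. All these conditions can be met with margins of order $\delta$.

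Make $d$ copies of this simplex. In each copy, allow every facet to tilt by a small constant angle and to shift by a small multiple of $\delta$. Let $\mathcal Y_v\subset\mathbb S^k$ be the set of the resulting tuples of outer facet normals. It has probability at least $c\delta^k$. If the perturbations are small enough, all copies stay in the ball, and their intersection $\Delta$ has two properties: it has interior points with $\xi<0$, and its $\zeta$-highest points have $\xi>0$. A tuple determines $\Delta$, so by (a) the sets $\mathcal Y_v$ are disjoint.

Suppose that $(Y_1,\dots,Y_k)\in\mathcal Y_v$, and let $j=f(\hat v)+1$. By (a), $f$ is constant on $B(\hat v,3\delta)$, and $j\le f(v)+1\le j_v+d$. On the rest of $H_{z_v}$ we have $f^*\ge j_v+d$, because each copy of the simplex contributes at least one. Therefore
$$
S_j^*\cap H_{z_v}=\operatorname{int}\Delta\cap\{\xi<0\}.
$$
By Lemma 7(i), $\bar S^*_j$ is a compact subset of the chart. The maximum of $\zeta$ over it is positive, so it is attained only in $\Delta\cap\{\xi\le0\}$. Every maximizer has $\xi=0$, since otherwise it could be moved towards a highest point of $\Delta$. Some maximizer is an extreme point of the convex hull of $\bar S_j^*$. Thus the enlarged sample has a facet normal in $X_0^\perp\cap2U$, and all the $Y_i^\perp$ pass within $6\delta\le1/n$ of it.

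**Step 5. Few other normals are created.** Let $E$ be the event that $X_0,\dots,X_n$ have no facet normal in $X_0^\perp\cap2U$. Let $V^*$ be the set of facet normals of the enlarged sample in $X_0^\perp\cap2U$. We claim that on $E\cap G$, every $w\in V^*$ is within distance $R$ of some $Y_i^\perp$.

Suppose not, and write $\bar S_j^*\cap H_z=\{w\}$. Near $B(w,R)$ we have $f^*=f^0+b$, where $b$ is a constant and the superscript $0$ refers to $X_0,\dots,X_n$. Hence $\bar S^0_{j-b}$ and $\bar S^*_j$ agree in that ball. Any $q\in\bar S^0_{j-b}\cap H_z$ has $f^*(q)\le j+d+k$, and so lies in the ball by Lemma 7(ii). It follows that $\bar S^0_{j-b}\cap H_z=\{w\}$, contrary to $E$. This proves the claim.

Each point of $V^*$ is $2d^2$-critical for $X_1,\dots,X_n$, and so lies within $1/n$ of a point of $W_0$. By the claim, that point is within $2R$ of some $Y_i^\perp$.

Conditionally on $X_0,\dots,X_n$ and on $(Y_1,\dots,Y_k)\in\mathcal Y_v$, the expected number of points of $W_0$ within $2R$ of some $Y_i^\perp$ is at most $C\Psi(\hat v)$. This follows from (10), because $\mathcal Y_v$ has probability at least $c\delta^k$ and lies in a product of slabs $\{y:|y'\hat v|\le3\delta\}$. By (c) and Markov's inequality, with conditional probability at least $1/2$ the set $V^*$ is covered by at most $m=C\mu\sqrt\varepsilon$ balls of radius $1/n$.

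**Step 6. Double counting.** Let $J$ be the event that

1. $V^*$ is covered by at most $m$ balls of radius $1/n$, and no ball of radius $2/n$ meets more than $C\ell$ great spheres of the enlarged sample;
2. all the $Y_i^\perp$ pass within $1/n$ of a common point of $V^*$.

Summing over the disjoint sets $\mathcal Y_v$, Steps 4 and 5 give
$$
\mathsf P(J)\gtrsim\mathsf P(E\cap G)\,\mu\,\delta^k .
$$
Condition 1 and the set $V^*$ are invariant under permutations of $X_1,\dots,X_n,Y_1,\dots,Y_k$. When condition 1 holds, at most $m(C\ell)^k$ ordered $k$-tuples of these points have the property in condition 2. By exchangeability,
$$
\mathsf P(J)\le m(C\ell)^kn^{-k}.
$$
Since $(n\delta)^{-k}$ is a power of $\ell$, we obtain $\mathsf P(E\cap G)\lesssim\sqrt\varepsilon$, and so $\mathsf P(E\cap G)\to0$. By (14), the probability in Proposition 8 is at most $C\eta+o(1)$, where $C$ does not depend on $\eta$. Letting $\eta\to0$ completes the proof. □
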